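\documentclass[a4paper,10pt]{article}
\usepackage{enumerate}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\Sh}{\mathrm{Sh}}

\title{When is Linearity redundant for the component-wise egalitarian Myerson value?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We study allocation rules for component additive network games that satisfy Component Balance, Anonymity and Component-wise Weak Monotonicity, but need not be linear. We determine exactly the components on which every such rule is a convex combination of the Myerson value and the component-wise equal division rule. The only exceptions are the triangle, the four-cycle, and the components whose links are covered by at most two cut players. Each of these admits a non-additive rule. We also obtain the exact list of exceptions when the axioms only compare games on one fixed network. The convexity parameter may vary with the network and the component, even under Linearity, so an earlier characterization needs a correction. With at least four players, Component Balance, Anonymity and a per capita strengthening of the monotonicity axiom characterize the component-wise egalitarian Myerson values with a single parameter. With three players they do not.
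\end{abstract}

\section{Introduction}
In a network game \cite{JW}, the worth generated by a group of players depends on the links among them, and an allocation rule divides this worth. The Myerson value \cite{Myerson,JW} pays each player according to her marginal contributions. The component-wise equal division rule \cite{JW,Slikker} gives the same amount to all members of a component. Borkotokey, Goala, Kakoty and Boruah \cite{BGKB} call the convex combinations of these rules the component-wise egalitarian Myerson values. Their Theorem~1 states that, on component additive games, these values are characterized by Component Balance, Anonymity, Linearity and Component-wise Weak Monotonicity. Their Theorem~2 weakens Linearity to Additivity. The other three axioms express budget balance, impartiality and incentives, whereas Linearity and Additivity prescribe the form of the rule. We ask when they can be dropped.

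For games with transferable utility (TU games) the answer is known. The egalitarian Shapley values of \cite{Joosten} are characterized in \cite{BFJ} by efficiency, linearity, anonymity and weak monotonicity. Casajus and Huettner \cite{CH} prove that efficiency, symmetry and weak monotonicity suffice on the class of all TU games, unless there are exactly two players. This analogue of Young's theorem \cite{Young} is the closest predecessor of our results. Related monotonicity axioms are studied in \cite{YF}. The undirected version of weak monotonicity appears in \cite{BH} and, together with linearity, in \cite{GMS}. None of these results settles the question for networks. A TU game induced by a network game has no dividends on single players or on disconnected coalitions. The axioms therefore act on a smaller space, and their strength depends on the shape of the network.

In this paper we determine this dependence completely. Theorem~\ref{thm:main} shows that Component Balance, Anonymity and Component-wise Weak Monotonicity force a component-wise egalitarian Myerson value on a given component if and only if that component is not a triangle, not a four-cycle, and not covered by at most two cut players. In particular, Linearity is redundant on every component with at least five players in which each player has at least two links. Theorem~\ref{thm:fixed} shows that exactly one more family of exceptions appears if the axioms never compare different networks. One step of the proof extends the theorem of \cite{CH} to every space spanned by unanimity games in which any two players are both absent from some spanning coalition.

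The convexity parameter also needs attention. The axioms of \cite{BGKB} only compare isomorphic networks, so they cannot force one parameter for all networks. We give a counterexample to Theorem~1 of \cite{BGKB} as stated, and its corrected form in Theorem~\ref{thm:add}. In Theorem~\ref{thm:pc} we obtain a single parameter for at least four players, without Linearity, by letting the monotonicity axiom compare arbitrary networks through the per capita worths of their components.

Two of our tools are borrowed. The final induction in the uniqueness proof is that of \cite{Young}. Splitting bounded functions by invariant averaging is a technique from the periodic decomposition problem; see \cite{Gajda,FR}.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:char} treats one component at a time, Section~\ref{sec:alpha} relates the parameters of different components, and Section~\ref{sec:con} concludes.

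\section{Model Formulation}\label{sec:model}
Our notation for networks follows \cite{BGKB}. We omit the braces around small sets when no confusion arises.
\begin{itemize}
\item \textit{Networks}\\
Let $N=\{1,\dots,n\}$. A network is a set of links $ij$ between distinct players. The set of networks is $\mathbb G^N$ and the complete network is $g_N$. We write $N(g)$ for the set of players with a link in $g$, and put $n(g)=\#N(g)$ and $g|_S=\{ij\in g\mid i,j\in S\}$. Connected networks are understood to be non-empty. The maximal connected subnetworks of $g$ are its components, and they form the set $C(g)$.

\item \textit{Network games}\\
The class $\mathbb H^N$ of component additive games consists of the functions $v:\mathbb G^N\to\R$ with $v(g)=\sum_{h\in C(g)}v(h)$ for all $g$. The unanimity game $u_{g'}$ equals $1$ on the networks containing $g'$ and $0$ elsewhere. For a permutation $\pi$ of $N$, let $\pi g=\{\pi(i)\pi(j)\mid ij\in g\}$ and $\pi v(\pi g)=v(g)$.

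\item \textit{Allocation rules}\\
An allocation rule is a map $Y:\mathbb G^N\times\mathbb H^N\to\R^N$ with $Y_i(g,v)=0$ for $i\notin N(g)$. It is Component Balanced if $\sum_{i\in N(h)}Y_i(g,v)=v(h)$ for all $g$, $v$ and $h\in C(g)$.

\item \textit{TU games}\\
Let $V$ be a set of $m$ players. Each TU game $x$ on $V$ is uniquely written as $x=\sum_{\emptyset\ne T\subseteq V}x_Tu_T$, where $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$ otherwise. The numbers $x_T$ are the dividends, and the support of $x$ is $\{T\mid x_T\neq0\}$. Put
\[
\|x\|=\sum_T|x_T|,\qquad x^i=\sum_{T\ni i}x_Tu_T .
\]
The game $x^i$ and the marginal contributions of $i$ in $x$ determine each other linearly. We write $x\succeq_i y$ if
\[
x(V)\ge y(V)\quad\text{and}\quad x(S)-x(S\setminus i)\ge y(S)-y(S\setminus i)\ \text{ for all } S\ni i .
\]
A permutation $\pi$ of $V$ acts linearly on games by $\pi u_T=u_{\pi T}$. The transposition of $i$ and $j$ is $\pi_{ij}$, and these players are symmetric in $x$ if $\pi_{ij}x=x$. The Shapley value is $\Sh_i(x)=\sum_{T\ni i}x_T/\#T$. We put
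\[
\varphi^\alpha_i(x)=\alpha\,\Sh_i(x)+(1-\alpha)\frac{x(V)}{m}.
\]

\item \textit{The component-wise egalitarian Myerson value}\\
For a connected network $h$, let $v^h$ be the TU game on $N(h)$ given by $v^h(S)=v(h|_S)$. For $h\in C(g)$ and $i\in N(h)$, the Myerson value is $Y_i^{MV}(g,v)=\Sh_i(v^h)$. By component additivity, this is also the Shapley value of $i$ in the game $S\mapsto v(g|_S)$ on $N$. The component-wise equal division rule is $Y_i^{CE}(g,v)=v(h)/n(h)$. For $\alpha\in[0,1]$,
\[
Y_i^{\alpha-CEM}(g,v)=\alpha Y_i^{MV}(g,v)+(1-\alpha)Y_i^{CE}(g,v)=\varphi_i^\alpha(v^h).
\]

\item \textit{Covers and cut players}\\
For a family $\cC$ of non-empty subsets of $V$, let $\cL(\cC)$ be the span of $\{u_T\mid T\in\cC\}$. A cover is a set of players that meets every member of $\cC$. For a connected network $h$ with $V=N(h)$, put
\[
\cC_h=\{N(g')\mid g'\subseteq h\text{ is connected}\},\qquad \cL_h=\cL(\cC_h).
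\]
The covers of $\cC_h$, also called covers of $h$, are the sets containing an end of every link of $h$. If $n(h)\ge3$, a cut player is a player $i\in V$ with $V\setminus i\notin\cC_h$.
\end{itemize}

\begin{definition}
A connected network $h$ with $n(h)\ge3$ is \emph{exceptional} if it is a triangle, or a four-cycle, or has a cover consisting of at most two cut players. It is a \emph{star} if it has a one-player cover, its centre. It is an \emph{augmented star} if $n(h)\ge4$ and it arises from a star by adding one link between two of the non-central players.
\end{definition}

\begin{example}
Every star is exceptional. An augmented star is not, because its only cut player does not cover the added link. Of the six connected shapes on four players, the star, the path and the four-cycle are exceptional, and the other three are not. If a cut player $a$ belongs to a cover $\{a,b\}$, then some player is linked to $a$ only. Hence a connected network with at least five players, each having at least two links, is never exceptional.
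\end{example}

\section{Characterization}\label{sec:char}
The first three axioms come from \cite{BGKB}. All axioms are required for all $g\in\mathbb G^N$ and $v,w\in\mathbb H^N$.

\begin{axiom}\textbf{Linearity}: $Y(g,pv+qw)=pY(g,v)+qY(g,w)$ for all $p,q\in\R$. The case $p=q=1$ is \textbf{Additivity}.
\end{axiom}
\begin{axiom}\textbf{Anonymity}: $Y_{\pi(i)}(\pi g,\pi v)=Y_i(g,v)$ for all $i\in N$ and all permutations $\pi$ of $N$.
\end{axiom}
\begin{axiom}\label{ax:cwm}\textbf{Component-wise Weak Monotonicity}: Let $h\in C(g)$ and $i\in N(h)$, and let the permutation $\pi$ fix every player outside $N(h)$. Suppose that $v(h)\ge w(\pi h)$ and
\[
v(g|_S)-v(g|_{S\setminus i})\ge w((\pi g)|_S)-w((\pi g)|_{S\setminus i})\quad\text{whenever } i\in S\subseteq N(h).
\]
Then $Y_i(g,v)\ge Y_i(\pi g,w)$.
\end{axiom}

\begin{remark}
In \cite{BGKB} the first hypothesis is printed as $v(h)\ge w(h)$. We use $w(\pi h)$, which is how the axiom is applied in the proofs there. The printed form cannot be the intended one. For $g=h=\{12,23\}$, $\pi=\pi_{12}$, $i=2$, $v=0$ and $w=u_{\{13\}}$, it would require $0\ge(1-\alpha)/3$ of $Y^{\alpha-CEM}$.
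\end{remark}

\noindent The next two axioms never compare different networks.
\begin{axiom}\textbf{Component-wise Symmetry}: If $h\in C(g)$ and $i,j\in N(h)$ are symmetric in $v^h$, then $Y_i(g,v)=Y_j(g,v)$.
\end{axiom}
\begin{axiom}\textbf{Fixed-network Weak Monotonicity}: Axiom~\ref{ax:cwm} holds when $\pi$ is the identity.
\end{axiom}

We first translate the axioms into conditions on a map $\varphi:\cL\to\R^V$, where $\cL=\cL(\cC)$. In these conditions $x,y\in\cL$, while $\pi y$ need not belong to $\cL$.
\begin{itemize}
\item[(E)] $\sum_{i\in V}\varphi_i(x)=x(V)$.
\item[(S)] If $\pi_{ij}x=x$, then $\varphi_i(x)=\varphi_j(x)$.
\item[(M)] If $x\succeq_i y$, then $\varphi_i(x)\ge\varphi_i(y)$.
\item[(M$^*$)] If $\pi$ is a permutation of $V$, $i=\pi(j)$ and $x\succeq_i\pi y$, then $\varphi_i(x)\ge\varphi_j(y)$.
\end{itemize}
Condition (M$^*$) implies (M). Taking $y=x$ and $\pi=\pi_{ij}$ shows that it also implies (S).

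\begin{proposition}\label{prop:red}
Let $h\in C(g)$ and $V=N(h)$.
\begin{enumerate}[(i)]
\item $\{v^h\mid v\in\mathbb H^N\}=\cL_h$.
\item If $Y$ is Component Balanced and satisfies Fixed-network Weak Monotonicity, then $\varphi(v^h)=(Y_i(g,v))_{i\in V}$ defines a map on $\cL_h$ satisfying (E) and (M). Component-wise Symmetry gives (S). Anonymity and Component-wise Weak Monotonicity together give (M$^*$).
\item Let $g=h$. Every $\varphi$ on $\cL_h$ with (E), (S) and (M) arises in this way from a Component Balanced rule satisfying Component-wise Symmetry and Fixed-network Weak Monotonicity. Every $\varphi$ with (E) and (M$^*$) arises from a Component Balanced rule satisfying Anonymity and Component-wise Weak Monotonicity.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) This is standard; compare \cite{NS}. The games $u_{g'}$ with $g'$ connected are component additive and linearly independent. A component additive game is determined by its values on connected networks, so they form a basis of $\mathbb H^N$. The game $(u_{g'})^h$ equals $u_{N(g')}$ if $g'\subseteq h$ and is zero otherwise.

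(ii) Applying Fixed-network Weak Monotonicity in both directions shows that $\varphi$ is well defined. The claims about (E), (M) and (S) are immediate. For (M$^*$), let $x=v^h$ and $y=w^h$, and extend $\pi$ by the identity outside $V$. Then $(\pi w)^{\pi h}=\pi y$. Thus $x\succeq_i\pi y$ gives $Y_i(g,v)\ge Y_i(\pi g,\pi w)=Y_j(g,w)$.

(iii) For the first claim, use $\varphi$ on the network $h$ and the Myerson value on all other networks.

For the second, consider any network $g'$. On a component of the form $\sigma h$, with $\sigma$ a permutation of $N$, put
\[
Y_{\sigma(i)}(g',v)=\varphi_i\big((\sigma^{-1}v)^h\big),\qquad i\in V.
\]
Use the Myerson value on the other components. Two choices of $\sigma$ differ by an automorphism $\theta$ of $h$, and (M$^*$) gives $\varphi_{\theta(i)}(\theta x)=\varphi_i(x)$. So $Y$ is well defined. It is Component Balanced and anonymous by construction.

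Now let $\pi,v,w$ satisfy the hypotheses of Axiom~\ref{ax:cwm} for the player $\sigma(i)$ in the component $\sigma h$. Put $\theta=\sigma^{-1}\pi\sigma$, which permutes $V$, and let $j=\theta^{-1}(i)$, $x=(\sigma^{-1}v)^h$ and $y=((\pi\sigma)^{-1}w)^h$. The hypotheses say that $x\succeq_i\theta y$, and the conclusion says that $\varphi_i(x)\ge\varphi_j(y)$. This is (M$^*$). On the remaining components the axiom holds because the Myerson value satisfies it.
\end{proof}

Let $\varphi$ satisfy (E), (S) and (M) on $\cL=\cL(\cC)$. For $T\in\cC$ and $p\ge0$ we have $x+pu_T\succeq_i x$ for every $i$. So no payoff falls when $pu_T$ is added, and by (E) none rises by more than $p$. Changing one dividend at a time gives
\begin{equation}\label{eq:lip}
|\varphi_i(x)-\varphi_i(y)|\le\|x-y\|.
\end{equation}
Suppose that $\cC$ has no one-player cover. For each $i$ choose $T_i\in\cC$ with $i\notin T_i$. For $t\in\R$ and $x\in\cL$ define
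\[
F_i(t,x)=\varphi_i\big(x+(t-x(V))u_{T_i}\big),\qquad \Phi(t,x)=\sum_{i\in V}F_i(t,x)-t .
\]
Thus $F_i(t,x)$ is the payoff of $i$ when her marginal contributions are those in $x$ and the total worth is $t$. By (M), it does not depend on the choice of $T_i$. We record three properties.
\begin{itemize}
\item[(F1)] The functions $F_i$ and $\Phi$ are Lipschitz in $(t,x)$. Moreover $F_i(t,x)=F_i(t,x^i)$, $F_i(x(V),x)=\varphi_i(x)$ and $\Phi(x(V),x)=0$.
\item[(F2)] For $T\in\cC$, we have $\Phi(t,x+pu_T)-\Phi(t,x)=\sum_{i\in T}[F_i(t,x+pu_T)-F_i(t,x)]$. In particular, this increment does not depend on $x_S$ if $S\cap T=\emptyset$.
\item[(F3)] If $\{i,j\}$ is not a cover and $x,\pi_{ij}x\in\cL$, then $F_i(t,x)=F_j(t,\pi_{ij}x)$.
\end{itemize}
Property (F1) follows from Eq.~\eqref{eq:lip}, (M) and (E), and it implies (F2). For (F3) we may assume that $x=x^i$. Take $T\in\cC$ avoiding $i$ and $j$, and put $y=x+\pi_{ij}x-x^j+pu_T$, where $p$ is chosen so that $y(V)=t$. Then $\pi_{ij}y=y$, $y^i=x$ and $y^j=\pi_{ij}x$, so (S) gives the claim.

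Efficiency determines $\Phi$ only when $x(V)=t$. The following proposition is the main tool for controlling it elsewhere.

\begin{proposition}\label{prop:shift}
Let $\cC$ have no one-player cover and let $\varphi$ satisfy (E), (S) and (M). If $S,T\in\cC$ and $S\cup T$ contains no two-player cover, then
\[
\Phi\big(t,x+p(u_S-u_T)\big)=\Phi(t,x)\qquad\text{for all } t,p\in\R \text{ and } x\in\cL .
\]
\end{proposition}
\begin{proof}
Fix $t$ and $p$. Put $\delta=p(u_S-u_T)$, $J=S\cup T$,
\[
H=\{x\in\cL\mid x(V)=t\},\qquad Z_i=\{y\in\cL\mid y(V)=0,\ y^i=0\}.
\]
Define $f_i(x)=\varphi_i(x+\delta)-\varphi_i(x)$ for $x\in H$. This function is bounded by Eq.~\eqref{eq:lip}. By (M), it is invariant under translations by $Z_i$, and it vanishes if $i\notin J$. By (E), $\sum_{i\in J}f_i=0$.

We claim that any bounded $Z_i$-invariant functions $f_i$ on $H$, $i\in J$, with sum zero can be written as
\begin{equation}\label{eq:split}
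f_i=\sum_{j\in J\setminus i}f_{ij},\qquad\text{where } f_{ij}=-f_{ji}\text{ is invariant under } Z_i+Z_j .
\end{equation}
We use induction on $\#J$, the case $\#J=1$ being trivial. Every abelian group has an invariant mean, that is, a positive, translation invariant linear functional on its bounded real functions that sends the constant $1$ to $1$ \cite[\S17]{HR}. Fix $k\in J$ and an invariant mean on $Z_k$. For $i\in J\setminus k$, let $f_{ik}(x)$ be the mean of $y\mapsto f_i(x+y)$, and put $f_{ki}=-f_{ik}$. These functions are bounded and invariant under $Z_i+Z_k$. Averaging $\sum_if_i=0$ gives $f_k=\sum_{i\ne k}f_{ki}$. Hence the functions $f_i-f_{ik}$, $i\in J\setminus k$, are bounded, are $Z_i$-invariant and have sum zero. The induction hypothesis applied to them proves Eq.~\eqref{eq:split}.

Now take any $x\in\cL$ and put $e=t-x(V)$. Then
\[
\Phi(t,x+\delta)-\Phi(t,x)=\sum_{i\in J}f_i(x+eu_{T_i})
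=\sum_{i,j\in J,\ i<j}\big[f_{ij}(x+eu_{T_i})-f_{ij}(x+eu_{T_j})\big].
\]
For each such pair some $U\in\cC$ avoids both $i$ and $j$. Thus $u_{T_i}-u_{T_j}=(u_{T_i}-u_U)+(u_U-u_{T_j})$ lies in $Z_i+Z_j$, and every bracket is zero.
\end{proof}

\begin{proposition}\label{prop:unique}
Let $\varphi$ satisfy (E), (S) and (M) on $\cL=\cL(\cC)$. Then $\varphi=\varphi^\alpha$ for some $\alpha\in[0,1]$ in each of the following cases.
\begin{enumerate}[(a)]
\item $\cC$ has no cover with at most two players.
\item $\cC=\cC_h$, where $h$ has no one-player cover and exactly one two-player cover, and some member of that cover is not a cut player.
\item $\cC=\cC_h$, where $h$ is an augmented star, and $\varphi$ satisfies (M$^*$).
\end{enumerate}
\end{proposition}
\begin{proof}
In all three cases $F$ and $\Phi$ are defined. We first show that there is a constant $\alpha$ with
\begin{equation}\label{eq:Phi}
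\Phi(t,x)=\alpha\,(x(V)-t)\qquad\text{for all } t\in\R,\ x\in\cL .
\end{equation}
We use the following observation repeatedly.
\begin{itemize}
\item[(L)] If $f(r,\xi)$ is Lipschitz in $(r,\xi)$ and additive in $r\in\R$, then $f(r,\xi)=\lambda r$ with $\lambda$ independent of the parameter $\xi$.
\end{itemize}
Indeed, continuity gives $f(r,\xi)=\lambda(\xi)r$, and $(\lambda(\xi)-\lambda(\xi'))r$ must be bounded in $r$. In Cases (b) and (c) we suppress $t$ in the notation, and count it among the parameters when we apply (L).

\medskip\noindent\textbf{Case (a)}: By Proposition~\ref{prop:shift}, dividends can be shifted between any two members of $\cC$ without changing $\Phi$. Hence $\Phi(t,x)=f(x(V)-t,t)$ for a Lipschitz function $f$ with $f(0,t)=0$.

Fix $t$, and let $\Delta_p$ be the difference operator with step $p$ in the first argument. Each $F_i(t,\cdot)$ is invariant under translation by $pu_{T_i}$. Taking differences of $\Phi$ in these $m$ directions therefore gives $\Delta_p^mf=0$. For any $q$ and $r$, the function $k\mapsto\Delta_qf(r+kp,t)$ on the integers is then a polynomial. It is bounded because $f$ is Lipschitz, so it is constant. Thus $\Delta_p\Delta_qf=0$, and $f$ is additive in its first argument. Now (L) gives Eq.~\eqref{eq:Phi}.

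\medskip\noindent\textbf{Case (b)}: Let the cover be $\{a,b\}$, where $b$ is not a cut player, and put $I=V\setminus\{a,b\}$. No link joins two players of $I$, and $V\setminus b\in\cC$. So every player of $I$ is linked to $a$. Let $R$ be the set of players in $I$ linked to $b$. Since $\{a\}\cup R$ is a cover different from $\{a,b\}$, we have $\#R\ge2$. Fix distinct $j,k\in R$.

Call $z\in\cL$ \emph{joint} if every coalition in its support contains both $a$ and $b$. For joint $z$ put
\[
A(p,z)=\Phi(z+pu_{aj})-\Phi(z),\qquad B(q,z)=\Phi(z+qu_{bk})-\Phi(z).
\]
By Proposition~\ref{prop:shift}, we may shift dividends among the coalitions that miss $b$, and among those that miss $a$. In particular, $A$ and $B$ are unchanged if $j$ or $k$ is replaced by any member of $R$. For $x\in\cL$, let $z=(x^a)^b$ be its joint part, $p=x(V\setminus b)$ and $q=x(V\setminus a)$. Shifting dividends, and then applying (F2) to the disjoint links $aj$ and $bk$, gives
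\begin{equation}\label{eq:AB}
\Phi(x)=\Phi(z+pu_{aj}+qu_{bk})=\Phi(z)+A(p,z)+B(q,z).
\end{equation}

Let $z$ be joint, $i\in\{a,b\}$ and $l\in R$, and suppose that $\pi_{il}z\in\cL$. The pair $\{i,l\}$ is not a cover. By (F3), the sum $F_i+F_l$ takes the same value at $z+ru_{il}$ and at $\pi_{il}z+ru_{il}$, for every $r$. By (F2), the increments of $\Phi$ in the direction $u_{il}$ at $z$ and at $\pi_{il}z$ agree. The joint part of $\pi_{il}z$ is $z^l$, and the other coalitions in its support miss $i$. Eq.~\eqref{eq:AB} therefore yields
\begin{equation}\label{eq:swap}
A(\cdot,z)=A(\cdot,z^l)\ \text{ if }\pi_{al}z\in\cL,\qquad
B(\cdot,z)=B(\cdot,z^l)\ \text{ if }\pi_{bl}z\in\cL .
\end{equation}
The condition $\pi_{bl}z\in\cL$ always holds. Indeed, $\pi_{bl}$ either fixes a coalition containing $a$ and $b$, or turns it into a coalition containing $a$ and $l$ but not $b$, and such a coalition is connected through $a$. Applying Eq.~\eqref{eq:swap} for each $l\in R$, we get $B(\cdot,z)=B(\cdot,z^*)$, where $z^*$ keeps only the dividends of $z$ on coalitions containing $R$.

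By (F1), the right side of Eq.~\eqref{eq:AB} vanishes when $q=t-z(V)-p$. Hence $\Phi(z)+A(p,z)=-B(t-z(V)-p,z^*)$ for all $p$, which gives
\begin{align}
\Phi(x)&=B(q,z^*)-B(t-z(V)-p,z^*),\label{eq:PhiB}\\
A(p,z)&=B(t-z(V),z^*)-B(t-z(V)-p,z^*).\label{eq:AfromB}
\end{align}
Now fix $z^*$ and consider the joint game $y=z^*+ru_{abk}$, with $r\in\R$. We have $y^*=y^j=z^*$ and $\pi_{aj}y=z^*+ru_{jbk}\in\cL$. By Eq.~\eqref{eq:swap}, $A(p,y)$ does not depend on $r$. By Eq.~\eqref{eq:AfromB}, the difference $B(e,z^*)-B(e-p,z^*)$ then does not depend on $e\in\R$. Since $B(0,z^*)=0$, the function $B(\cdot,z^*)$ is additive. Thus (L) gives $B(q,z^*)=\alpha q$ with $\alpha$ constant, and Eq.~\eqref{eq:PhiB} becomes Eq.~\eqref{eq:Phi}.

\medskip\noindent\textbf{Case (c)}: Applying (M$^*$) in both directions to the games that define $F$ gives
\begin{equation}\label{eq:inv}
F_{\pi(i)}(\pi x)=F_i(x)\quad\text{and}\quad\Phi(\pi x)=\Phi(x)\qquad\text{whenever } x,\pi x\in\cL .
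\end{equation}
Let $a$ be the centre, $bc$ the added link and $l$ a fourth player. The family $\cC$ consists of $\{b,c\}$ and all coalitions of two or more players that contain $a$. The space $\cL'=\{x\in\cL\mid x_{bc}=0\}$ is preserved by every permutation fixing $a$. For $x\in\cL'$ put
\[
Q(r,x)=\Phi(x+ru_{bc})-\Phi(x).
\]
By (F2), $Q$ is the sum of a function of $(r,x^b)$ and a function of $(r,x^c)$. This and (F1) give
\begin{equation}\label{eq:Q}
Q(r,x)=Q(r,x^b)+Q(r,x^c)-Q(r,(x^b)^c),\qquad \Phi(x)=-Q(t-x(V),x).
\end{equation}
So on $\cL'$ the function $\Phi$ is the sum of a function of $(x(V),x^b)$ and a function of $(x(V),x^c)$. By Eq.~\eqref{eq:inv}, the same holds with any two of $b,c,l$ in place of $b,c$.

Put $\delta_b=u_{ac}-u_{al}$, $\delta_c=u_{al}-u_{ab}$ and $\delta_l=u_{ab}-u_{ac}$. Adding a multiple of $\delta_i$ changes neither $x(V)$ nor $x^i$. Hence the mixed second differences of $\Phi$ in any two distinct directions among $\delta_b,\delta_c,\delta_l$ vanish on $\cL'$. Thus $\Phi(x+p\delta_b)-\Phi(x)$ is invariant under multiples of $\delta_c$ and $\delta_l$, and so also under multiples of $\delta_b=-\delta_c-\delta_l$. It is therefore additive in $p$, and by (L) it equals $\lambda p$ for a constant $\lambda$. Since $\pi_{cl}\delta_b=-\delta_b$, Eq.~\eqref{eq:inv} gives $\lambda=0$. The same argument applies to $\delta_c$. So on $\cL'$ we may shift dividends among $ab$, $ac$ and $al$ without changing $\Phi$.

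The function $Q(r,x)$ does not depend on $x_{al}$. By Eq.~\eqref{eq:Q},
\[
Q(r,x)=-\Phi\big(x+(t-r-x(V))u_{al}\big),
\]
and consequently $Q(r,x)$ does not depend on $x_{ab}$ or $x_{ac}$ either. Take $z\in\cL'$ with $z=z^b$, and put $e=t-z(V)$. As $\pi_{ab}(z+ru_{bc})=z+ru_{ac}$, Eqs.~\eqref{eq:inv} and \eqref{eq:Q} give
\[
Q(r,z)=\Phi(z+ru_{ac})-\Phi(z)=Q(e,z)-Q(e-r,z).
\]
Changing $z_{ab}$ makes $e$ arbitrary and leaves $Q(\cdot,z)$ unchanged. So $Q(\cdot,z)$ is additive, and (L) gives $Q(r,z)=\alpha r$ with $\alpha$ constant. The same holds when $z=z^c$, with the same constant because $z=0$ is of both kinds. By Eq.~\eqref{eq:Q}, $Q(r,x)=\alpha r$ on all of $\cL'$. Hence $\Phi(x+ru_{bc})=\alpha(x(V)+r-t)$, which is Eq.~\eqref{eq:Phi}.

\medskip
We now finish all three cases with the induction of \cite{Young}. Fix $t$ and put
\[
D_i(x)=F_i(t,x)-\alpha\,\Sh_i(x)-(1-\alpha)t/m .
\]
Then $D_i(x)=D_i(x^i)$, and $\sum_iD_i(x)=0$ by Eq.~\eqref{eq:Phi}. We prove that $D(x)=0$ by induction on the size of the support of $x$. Let $K(x)$ be the intersection of the coalitions in the support, with $K(0)=V$. If $i\notin K(x)$, then $x^i$ has smaller support, so $D_i(x)=0$. It therefore suffices that $D_i(x)$ be the same for all $i\in K(x)$.

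Any two players of $K(x)$ are symmetric in $x$. The required equality follows from (F3) in Case (a), and from Eq.~\eqref{eq:inv} in Case (c). In Case (b) it follows from (F3) unless $K(x)=\{a,b\}$, since any third member of $K(x)$ can be compared with both $a$ and $b$. If $K(x)=\{a,b\}$, then $y=\pi_{bj}x$ lies in $\cL$, has a support of the same size, and satisfies $K(y)=\{a,j\}$. So $D(y)=0$ by what was just shown. Then (F3) gives $D_b(x)=D_j(y)=0$, and $D_a(x)=0$ follows from the zero sum.

Taking $t=x(V)$ gives $\varphi=\varphi^\alpha$. Finally, for $i\in T\in\cC$ we have $u_T\succeq_i u_{T_i}\succeq_i0$. Thus (M) gives
\begin{equation}\label{eq:range}
\frac{\alpha}{\#T}+\frac{1-\alpha}{m}\ \ge\ \frac{1-\alpha}{m}\ \ge\ 0,
\end{equation}
that is, $\alpha\in[0,1]$.
\end{proof}

\begin{remark}
When $m\ge3$ and $\cC$ contains all non-empty coalitions, Case (a) is the theorem of \cite{CH}, which we have not used. Case (a) also applies to the zero-normalized TU games with $m\ge4$. It applies as well to the graph-restricted games of \cite{Myerson} on any connected graph with $m\ge3$, because single players carry dividends in that model.
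\end{remark}

The next proposition supplies the counterexamples. They are small perturbations of $\varphi^{1/2}$. The Shapley value of $i$ is a combination of her marginal contributions with strictly positive weights. Hence there is $\kappa>0$, depending only on $m$, such that for every TU game $d$ on $V$,
\begin{equation}\label{eq:slack}
d\succeq_i0\quad\Longrightarrow\quad\varphi_i^{1/2}(d)\ge\kappa\,\big(d(V)+\|d^i\|\big).
\end{equation}

\begin{proposition}\label{prop:counter}
\leavevmode
\begin{enumerate}[(i)]
\item If $h$ is exceptional, some non-additive map on $\cL_h$ satisfies (E) and (M$^*$).
\item If $h$ is an augmented star, some non-additive map on $\cL_h$ satisfies (E), (S) and (M).
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\cC=\cC_h$ and $\cL=\cL_h$.

(i) We first find a bounded Lipschitz function $\Psi\not\equiv0$ on $\R\times\cL$ with the following properties.
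\begin{itemize}
\item[(P1)] $\Psi(x(V),x)=0$.
\item[(P2)] $\Psi(t,\pi x)=\Psi(t,x)$ whenever $x,\pi x\in\cL$.
\item[(P3)] $\Psi$ is a sum over $i\in V$ of functions of $(t,x^i)$.
\end{itemize}
Put
\[
\psi_i(t,x)=\sin\big(t-x^i(V)\big)-\sin\big(x(V\setminus i)\big).
\]
Then $\psi_i(x(V),x)=0$ and $\psi_{\pi(i)}(t,\pi x)=\psi_i(t,x)$. The first term is a function of $(t,x^i)$. The second is a function of $x^j$ whenever $\{i,j\}$ is a two-player cover.

\medskip\noindent\textbf{Case (a)}: $h$ is a star, a triangle or a four-cycle. Every player belongs to a two-player cover, so $\Psi=\sum_i\psi_i$ has the three properties. Note that $\Psi(t,0)=m\sin t$.

\medskip\noindent\textbf{Case (b)}: $h$ is covered by two distinct cut players $a$ and $b$. Let $W$ be the set of all cut players, and put
\[
\rho(x)=\prod_{l\in V\setminus W}\min\{1,|x_{V\setminus l}|\},\qquad \Psi=\rho\cdot(\psi_a+\psi_b).
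\]
The coalitions $V\setminus l$ in this product belong to $\cC$ and contain $a$ and $b$. So $\rho\not\equiv0$, and $\rho$ is a function of $x^a$ as well as a function of $x^b$. This gives (P3), and (P1) is clear. At $x=\sum_{l\notin W}u_{V\setminus l}$ we have $\Psi(t,x)=2\sin(t-x(V))$, so $\Psi\not\equiv0$.

For (P2), there is nothing to prove if $\rho(x)=\rho(\pi x)=0$. Exchanging $x$ and $\pi x$ if necessary, assume that $\rho(x)\ne0$. Then $V\setminus\pi(l)\in\cC$ for all $l\notin W$. Hence $\pi W=W$ and $\rho(\pi x)=\rho(x)$. With $P=\pi^{-1}\{a,b\}\subseteq W$ we get
\[
\Psi(t,\pi x)=\rho(x)\sum_{i\in P}\psi_i(t,x).
\]
We are done if $P=\{a,b\}$. Otherwise there is a third cut player $k$. Her neighbours lie in $\{a,b\}$, so she is linked to both and lies on every path between them. Such a player is unique. Thus $W=\{a,b,k\}$, and every member of $\cC$ containing $a$ and $b$ contains $W$. We may assume that $P=\{a,k\}$.

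Let $x_T\ne0$, so that $T,\pi T\in\cC$. If $a\notin T$, then $b,k\in T$, because $T$ meets both $\{a,b\}$ and $P$. If $T$ contains $a$ and one of $b,k$, then $T$ or $\pi T$ contains $\{a,b\}$, and so $T\supseteq W$. Therefore $b\in T$ if and only if $k\in T$. It follows that $\psi_k(t,x)=\psi_b(t,x)$, which proves (P2).

\medskip
Next we divide $\Psi$ among the players. For $\cA\subseteq\cC$ put $x|_\cA=\sum_{T\in\cA}x_Tu_T$ and
\[
\Psi_\cA(t,x)=\sum_{\cB\subseteq\cA}(-1)^{\#(\cA\setminus\cB)}\Psi(t,x|_\cB).
\]
M\"obius inversion gives $\Psi=\sum_\cA\Psi_\cA$. The term $\Psi_\cA(t,x)$ vanishes unless $\cA$ is contained in the support of $x$. Let $K_\cA$ be the intersection of the members of $\cA$, with $K_\emptyset=V$. If $K_\cA=\emptyset$, each summand in (P3) is independent of some dividend indexed by $\cA$, so $\Psi_\cA=0$. Define
\[
G_i(t,x)=\sum_{\cA\,:\ i\in K_\cA}\frac{\Psi_\cA(t,x)}{\#K_\cA}.
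\]
Then $\sum_iG_i=\Psi$ and $G_i(t,x)=G_i(t,x^i)$. If $x,\pi x\in\cL$, then (P2) applies to every $x|_\cB$ and gives $G_{\pi(i)}(t,\pi x)=G_i(t,x)$. The functions $G_i$ are bounded and have a common Lipschitz constant $\Lambda>0$ for the norm $|t|+\|x\|$. For $0<\varepsilon\le\kappa/\Lambda$ put
\[
\varphi_i(x)=\varphi_i^{1/2}(x)+\varepsilon\,G_i(x(V),x).
\]

Condition (E) follows from (P1). For (M$^*$), let $i=\pi(j)$ and $d=x-\pi y\succeq_i0$. Let $z$ arise from $\pi y$ by deleting its dividends outside $\cC$. Both $z$ and $\pi^{-1}z$ lie in $\cL$, so $G_i(t,z)=G_j(t,\pi^{-1}z)$ for all $t$. Also, $x-z$ and $z-\pi y$ have disjoint supports. Therefore
\[
|G_i(x(V),x)-G_j(y(V),y)|\le\Lambda\big(d(V)+\|(x-z)^i\|+\|(z-\pi y)^i\|\big)=\Lambda\big(d(V)+\|d^i\|\big).
\]
Since $\varphi_i^{1/2}(x)-\varphi_j^{1/2}(y)=\varphi_i^{1/2}(d)$, Eq.~\eqref{eq:slack} gives $\varphi_i(x)\ge\varphi_j(y)$.

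If $\varphi$ were additive, the bounded map $x\mapsto G(x(V),x)$ would be additive and hence zero. In Case (a) this fails, because $G_i(t,tu_T)=G_i(t,0)=\sin t$ for any link $T$ and $i\notin T$. In Case (b) there is no one-player cover, and $G_i(t,x)=G_i(t,x+(t-x(V))u_{T_i})$. So all $G_i$ would vanish identically, contradicting $\Psi\not\equiv0$.

\medskip
(ii) Let $a$ be the centre and $bc$ the added link. Call the remaining players leaves, and fix a leaf $l$. Put
\[
G_b(x)=\sin(x_{ab})\,\sin(x_{bc})\,\sin(x_{abl})\,\sin\big(x(V\setminus a)-x(V\setminus b)\big).
\]
Let $G_c(x)=G_b(\pi_{bc}x)$ and $G_a=-G_b-G_c$, and let $G_k=0$ for every leaf $k$. We have $x(V\setminus a)=x_{bc}=x(V)-x^a(V)$ and $x(V\setminus b)=x(V)-x^b(V)$. Hence each $G_i$ is a bounded Lipschitz function of $(x(V),x^i)$. By Eq.~\eqref{eq:slack}, $\varphi=\varphi^{1/2}+\varepsilon G$ satisfies (M) for small $\varepsilon>0$. It satisfies (E). It is not additive, because $G$ is bounded and not identically zero.

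It remains to check (S). It is clear for the pair $b,c$ and for two leaves. Let $k$ be any leaf. The function $G_b$ vanishes at $x$ in each of the following situations:
\begin{itemize}
\item $a$ and $b$ are symmetric, since the last factor is then zero;
\item $a$ and $c$ are symmetric, since then $x_{abl}=x_{bcl}=0$;
\item $a$ and $k$ are symmetric, since then $x_{ab}=x_{bk}=0$;
\item $b$ and $k$ are symmetric, since then $x_{bc}=x_{ck}=0$.
\end{itemize}
The same holds for $G_c$ with $b$ and $c$ exchanged. So both members of any remaining symmetric pair have $G_i(x)=0$.
\end{proof}

We can now state the main result. Say that a rule $Y$ is \emph{egalitarian Myerson on} the connected network $h$ if, for every $g$ with $h\in C(g)$, there is $\alpha\in[0,1]$ such that
\[
Y_i(g,v)=Y_i^{\alpha-CEM}(g,v)\qquad\text{for all } v\in\mathbb H^N \text{ and } i\in N(h).
\]
The parameter may depend on $g$ and $h$, but not on the game or the player.

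\begin{theorem}\label{thm:main}
Let $h\in\mathbb G^N$ be connected. Every Component Balanced rule satisfying Anonymity and Component-wise Weak Monotonicity is egalitarian Myerson on $h$ if and only if $h$ is not exceptional. If $h$ is exceptional, there is such a rule for which $Y(h,\cdot)$ is not additive.
\end{theorem}
\begin{proof}
For exceptional $h$, combine Proposition~\ref{prop:counter}(i) with Proposition~\ref{prop:red}(iii).

Let $h$ be non-exceptional and $h\in C(g)$. By Proposition~\ref{prop:red}(ii), the rule induces a map $\varphi$ on $\cL_h$ satisfying (E) and (M$^*$), and hence (S) and (M). If $n(h)=2$, then (E) and (S) give an equal split, which is $\varphi^\alpha$ for every $\alpha$. So let $n(h)\ge3$. As $h$ is not a star, it has no one-player cover. We distinguish cases by its two-player covers.

\noindent\textbf{Case (a)}: There is none. Then Proposition~\ref{prop:unique}(a) applies.

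\noindent\textbf{Case (b)}: There is exactly one. Since $h$ is not exceptional, one of its members is not a cut player. Then Proposition~\ref{prop:unique}(b) applies.

\noindent\textbf{Case (c)}: There are at least two. If two of them were disjoint, every link would join one to the other. Then $h$ would be a four-cycle or a path on four players, and both are exceptional. So there are covers $\{a,b\}$ and $\{a,c\}$ with $b\ne c$. It follows that $bc$ is the unique link avoiding $a$, and that every player outside $\{a,b,c\}$ is linked to $a$ only. By connectedness we may assume that $ab\in h$. If $ac\notin h$, then either $h$ is a star on three players or $a$ and $b$ are cut players, and again $h$ is exceptional. Thus $ac\in h$. Since $h$ is not a triangle, it is an augmented star, and Proposition~\ref{prop:unique}(c) applies.
\end{proof}

Only the last case uses comparisons between different networks. This leads to our second characterization.

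\begin{theorem}\label{thm:fixed}
Let $h\in\mathbb G^N$ be connected. Every Component Balanced rule satisfying Component-wise Symmetry and Fixed-network Weak Monotonicity is egalitarian Myerson on $h$ if and only if $h$ is neither exceptional nor an augmented star.
\end{theorem}
\begin{proof}
If $h$ is neither, the proof of Theorem~\ref{thm:main} shows that $n(h)=2$ or that Case (a) or (b) occurs. These cases use only (E), (S) and (M). The converse follows from Proposition~\ref{prop:counter} and Proposition~\ref{prop:red}(iii).
\end{proof}

\section{The Convexity Parameter}\label{sec:alpha}
Theorems~\ref{thm:main} and \ref{thm:fixed} allow the parameter to vary with the network. This cannot be avoided, even under Linearity.

\begin{example}
Let $n\ge3$. Use the Myerson value on $g_N$ and the component-wise equal division rule on every other network. Since $\pi g=g_N$ if and only if $g=g_N$, this rule satisfies Anonymity and Component-wise Weak Monotonicity. It is also linear and Component Balanced. In the game $u_{\{12\}}$, player $3$ receives $0$ on $g_N$ and $1/3$ on $\{12,23\}$. The first payoff requires $\alpha=1$ and the second requires $\alpha=0$. Hence Theorems~1 and 2 of \cite{BGKB} do not hold with one parameter for all networks.
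\end{example}

\noindent Their corrected form is as follows.

\begin{theorem}\label{thm:add}
A rule $Y$ is Component Balanced and satisfies Anonymity, Additivity and Component-wise Weak Monotonicity if and only if
\[
Y_i(g,v)=Y_i^{\alpha(g,h)-CEM}(g,v)\qquad\text{for all } g,\ v,\ h\in C(g) \text{ and } i\in N(h),
\]
where the numbers $\alpha(g,h)\in[0,1]$ satisfy $\alpha(\pi g,\pi h)=\alpha(g,h)$ for all permutations $\pi$ of $N$. The same holds with Linearity in place of Additivity.
\end{theorem}
\begin{proof}
A rule of this form is linear and Component Balanced. Each comparison made by Anonymity or Component-wise Weak Monotonicity involves a single value of the parameter, and each $Y^{\alpha-CEM}$ satisfies both axioms. So the rule satisfies them too.

Conversely, fix $h\in C(g)$ and let $\varphi$ be the induced map. If $m=n(h)=2$, the split is equal and we put $\alpha(g,h)=1$. Let $m\ge3$. The map $\varphi$ is additive, so it is linear by Eq.~\eqref{eq:lip}. Take $S,T\in\cC_h$, $i\notin T$ and $j\notin S$. For any $\pi$ with $\pi(j)=i$ we have $u_T\succeq_i\pi u_S$. So (M$^*$) gives $\varphi_i(u_T)\ge\varphi_j(u_S)$, and the reverse inequality follows in the same way. Write this common value as $(1-\alpha)/m$. Then (E) and (S) give $\varphi(u_T)=\varphi^\alpha(u_T)$ for all $T\in\cC_h$, whence $\varphi=\varphi^\alpha$.

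Choose two links $S,T$ of $h$ and $i\in T\setminus S$. Then $u_T\succeq_iu_S\succeq_i0$ gives Eq.~\eqref{eq:range}, so $\alpha\in[0,1]$. This parameter is uniquely determined by $\varphi$, and Anonymity therefore gives its invariance.
\end{proof}

To obtain one parameter, an axiom must compare non-isomorphic networks. Their components may differ in size, so we compare worths per member.

\begin{axiom}\textbf{Per Capita Weak Monotonicity}: Let $g,g'\in\mathbb G^N$, $h\in C(g)$, $h'\in C(g')$ and $i\in N(h)\cap N(h')$. Suppose that $v(h)/n(h)\ge w(h')/n(h')$ and
\[
v(g|_S)-v(g|_{S\setminus i})\ge w(g'|_S)-w(g'|_{S\setminus i})\quad\text{whenever } i\in S\subseteq N .
\]
Then $Y_i(g,v)\ge Y_i(g',w)$.
\end{axiom}
\noindent By component additivity, the marginal contribution of $i$ to $S$ depends only on the part of $S$ in her component. So this axiom implies Component-wise Weak Monotonicity, by taking $g'=\pi g$.

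\begin{theorem}\label{thm:pc}
Let $n\ge4$. A rule is Component Balanced and satisfies Anonymity and Per Capita Weak Monotonicity if and only if it equals $Y^{\alpha-CEM}$ for some $\alpha\in[0,1]$. The same holds with Component-wise Symmetry in place of Anonymity. For $n=3$ both statements are false.
\end{theorem}
\begin{proof}
The payoff $Y_i^{\alpha-CEM}(g,v)$ is a combination of $v(h)/n(h)$ and the marginal contributions of $i$ to subsets of $N$, with non-negative coefficients that do not depend on $g$. So $Y^{\alpha-CEM}$ satisfies Per Capita Weak Monotonicity. The other axioms follow from the efficiency and anonymity of $\varphi^\alpha$.

Conversely, let $n\ge4$. The complete network has no cover with at most two players. By Propositions~\ref{prop:red}(ii) and \ref{prop:unique}(a), under either set of axioms there is $\alpha\in[0,1]$ with $Y(g_N,\cdot)=Y^{\alpha-CEM}(g_N,\cdot)$. Take any $g$, $v$, $h\in C(g)$ and $i\in N(h)$. Define a TU game on $N$ by
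\begin{equation}\label{eq:lift}
x(S)=v(g|_S)+p\,u_{N\setminus i}(S),\qquad\text{with $p$ chosen so that}\quad \frac{x(N)}{n}=\frac{v(h)}{n(h)} .
\end{equation}
Single players have zero worth in $x$, so $x=w^{g_N}$ for some $w\in\mathbb H^N$ by Proposition~\ref{prop:red}(i). Per Capita Weak Monotonicity, applied in both directions, gives
\[
Y_i(g,v)=Y_i(g_N,w)=\alpha\,\Sh_i(x)+(1-\alpha)\frac{v(h)}{n(h)}=Y_i^{\alpha-CEM}(g,v).
\]

Now let $n=3$. For $x\in\cL_{g_N}$ put
\[
G_i(x)=\sin(x_N)\Big[\sin\big(x(N\setminus i)\big)-\frac13\sum_{j\in N}\sin\big(x(N\setminus j)\big)\Big].
\]
On this space $(x(N),x^i)$ determines $x$ linearly. By Eq.~\eqref{eq:slack}, $\varphi=\varphi^{1/2}+\varepsilon G$ satisfies (M) for small $\varepsilon>0$. Define $Y(g,v)=Y^{1/2-CEM}(g,v)+\varepsilon G(y)$, where $y(S)=v(g|_S)$. If $g$ has at most one link, then $y_N=0$ and the perturbation vanishes. Hence $Y$ is a Component Balanced rule, and it satisfies Anonymity and Component-wise Symmetry.

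For $i\in N(g)$ and $x$ as in Eq.~\eqref{eq:lift}, we have $Y_i(g,v)=\varphi_i(x)$. Indeed, $x=y$ if $n(h)=3$, and $x_N=y_N=0$ if $n(h)=2$. So (M) gives Per Capita Weak Monotonicity. Since $G$ is bounded and not identically zero, $Y$ is not additive.
\end{proof}

\begin{remark}
For $n\ge4$, the three axioms of Theorem~\ref{thm:pc} are independent. Each of the following rules violates exactly one of them.
\begin{enumerate}[(i)]
\item The zero rule violates Component Balance.
\item The rule $Y_i(g,v)=v(g|_{\{1,\dots,i\}})-v(g|_{\{1,\dots,i-1\}})$ violates Anonymity, and also Component-wise Symmetry.
\item The rule $2Y^{MV}-Y^{CE}$ violates Per Capita Weak Monotonicity.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{sec:con}
For component additive network games, we have identified the components on which Linearity is redundant in the axiom system of \cite{BGKB}. They are all components except the triangle, the four-cycle, and those covered by at most two cut players. If only games on a fixed network are compared, the augmented stars must be excluded as well. These axioms let the degree of solidarity vary with the network. With at least four players, Per Capita Weak Monotonicity removes both this freedom and all the exceptions. On the exceptional components we have constructed non-additive rules, but we have not described all of them. We also leave open the corresponding classification for link-based rules.

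\begin{thebibliography}{99}
\bibitem{BH} C. Basteck and F. Huettner, Coalitional manipulations and immunity of the Shapley value, arXiv:2310.20415, 2023.
\bibitem{BGKB} S. Borkotokey, S. Goala, N. Kakoty and P. Boruah, The component-wise egalitarian Myerson value for network games, arXiv:2201.02793, 2022.
\bibitem{BFJ} R. van den Brink, Y. Funaki and Y. Ju, Reconciling marginalism with egalitarianism: consistency, monotonicity, and implementation of egalitarian Shapley values, \emph{Social Choice and Welfare} 40 (2013), 693--714.
\bibitem{CH} A. Casajus and F. Huettner, Weakly monotonic solutions for cooperative games, \emph{Journal of Economic Theory} 154 (2014), 162--172.
\bibitem{FR} B. Farkas and Sz. Gy. R\'ev\'esz, The periodic decomposition problem, arXiv:1312.3798, 2013.
\bibitem{Gajda} Z. Gajda, Note on decomposition of bounded functions into the sum of periodic terms, \emph{Acta Mathematica Hungarica} 59 (1992), 103--106.
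\bibitem{GMS} J. C. Gon\c{c}alves-Dosantos, R. Mart\'inez and J. S\'anchez-Soriano, Null player neutrality in TU-games: egalitarian and Shapley solutions, arXiv:2605.20113, 2026.
\bibitem{HR} E. Hewitt and K. A. Ross, \emph{Abstract Harmonic Analysis I}, Springer, 1963.
\bibitem{JW} M. O. Jackson and A. Wolinsky, A strategic model of social and economic networks, \emph{Journal of Economic Theory} 71 (1996), 44--74.
\bibitem{Joosten} R. Joosten, \emph{Dynamics, Equilibria and Values}, Ph.D. thesis, Maastricht University, 1996.
\bibitem{Myerson} R. B. Myerson, Graphs and cooperation in games, \emph{Mathematics of Operations Research} 2 (1977), 225--229.
\bibitem{NS} A. van den Nouweland and M. Slikker, An axiomatic characterization of the position value for network situations, \emph{Mathematical Social Sciences} 64 (2012), 266--271.
\bibitem{Slikker} M. Slikker, Bidding for surplus in network allocation problems, \emph{Journal of Economic Theory} 137 (2007), 493--511.
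\bibitem{YF} K. Yokote and Y. Funaki, Monotonicity implies linearity: characterizations of convex combinations of solutions to cooperative games, \emph{Social Choice and Welfare} 49 (2017), 171--203.
\bibitem{Young} H. P. Young, Monotonic solutions of cooperative games, \emph{International Journal of Game Theory} 14 (1985), 65--72.
\end{thebibliography}
\end{document}
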